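\documentclass[3p,preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\DD}{\mathrm{D}}
\newcommand{\mm}{\mathbf{m}}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}
\begin{frontmatter}

\title{Singular Value Distribution and Runge Phenomenon for Analytically Mapped Grids on Convex Bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

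\begin{abstract}
We study interpolation and weighted histopolation by polynomials of total degree $n$ on a convex body $K\subset\RR^d$, when the nodes or cells are the image of a periodic pattern of step $1/n$ under a smooth diffeomorphism. We identify the singular value symbol of the resulting matrices. The singular values attached to its zero set decay faster than any power of $n$, and exponentially if the mesh is analytic, that is, if the map and the weight are. For square systems, we prove that the zero set has positive measure unless $K$ is an interval, a parallelogram or a centrally symmetric hexagon. On every other convex body, every unisolvent system on an analytic mesh has exponentially large condition numbers and Lebesgue constants, and the interpolants of some analytic function diverge. This remains true if $o(n^d)$ nodes or cells are changed. On the exceptional bodies, a suitable analytic mesh with $o(n^d)$ nodes changed has Lebesgue constants of at most algebraic growth. For every convex body in dimension $d\ge3$, and for the triangle and the disc, the obstruction is local: a square system that coincides with an analytic mesh in one open set is exponentially ill-conditioned.
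\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

On an interval, polynomial reconstruction from point values or cell averages is stabilized by moving the equispaced grid with the cosine map. Guessab, Nudo and Serra-Capizzano~\cite{GNS} recently gave a spectral explanation of this fact. Using GLT theory~\cite{GLT}, they computed the singular value symbol of Jacobi weighted histopolation matrices on a mesh $x_i=g(i/N)$. They proved that the normalized measure $\mu_0$ of its zero set vanishes only for $g(y)=-\cos(\pi y)$, and they observed numerically that the condition number grows exponentially when $\mu_0>0$. For point values in one variable, such rates are governed by logarithmic potentials; see~\cite{SU}.

The same recipe is used in several variables. The Padua points on the square are cosine images of a lattice~\cite{Padua}, and widely used nodes on triangles and tetrahedra are obtained by warping the equispaced grid~\cite{BP,Warburton,Isaac}. Nodes with subexponential Lebesgue constants must be distributed according to the pluripotential equilibrium measure~\cite{BBW,BBCL}. In one variable this condition determines the map. In several variables it determines only its Jacobian, and infinitely many maps remain. It is then natural to ask which convex bodies possess a counterpart of the cosine mesh.

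We answer this question for polynomials of total degree, for all convex bodies, and for periodic patterns with any finite number of nodes or cells per period.
\begin{itemize}
\item[-] We find the singular value symbol for smooth meshes. For analytic meshes, its zero set corresponds to exponentially small singular values (Theorem~\ref{thm:symbol}).
\item[-] Unless the body is an interval, a parallelogram or a centrally symmetric hexagon, every unisolvent system on an analytic mesh is exponentially ill-conditioned and diverges for some analytic function. The exceptions are genuine, if $o(n^d)$ nodes may be moved (Theorem~\ref{thm:main}).
\item[-] If $d\ge3$, or if the body is a triangle or a strictly convex planar set, a single analytic patch makes a square system exponentially ill-conditioned, wherever the other nodes are placed (Theorem~\ref{thm:local}).
\end{itemize}
In particular, no injective analytic warp of the equispaced grid removes the Runge phenomenon on a triangle or a tetrahedron, even if it produces the equilibrium distribution.

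The closest earlier work is that of Huang~\cite{Huang}. For centrally symmetric bodies, it shows that polynomial spaces converge at scale $1/n$ to Paley--Wiener spaces, whose spectrum is the dual ball of the Baran metric; for the ball and the simplex see~\cite{KL}. It relates local aliasing to instability and to divergence for a continuous function. It also proves that, among symmetric bodies, only intervals, parallelograms and hexagons admit asymptotically isometric sampling with vanishing redundancy, and it gives a phase grid on the regular hexagon. Thus, in the symmetric case, the role of tilings and the list of exceptions are due to Huang. That classification concerns arbitrary nodes and condition numbers tending to one. Ours concerns structured nodes, excludes all subexponential growth and even convergence for analytic functions, and assumes no symmetry of the body. It requires exponentially accurate wave packets and a study of multiple tilings for general convex bodies.

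The link between lattice sampling and packing of the spectrum goes back to Petersen and Middleton~\cite{PM}. We also use the inscribed ellipses of~\cite{Sar,BLMR}, and Gaussian packets and contour deformations as in analytic microlocal analysis~\cite{Martinez}.

Section~\ref{sec:setting} contains the definitions and the main results. In Section~\ref{sec:packets} we determine which wave packets polynomials can represent, and in Section~\ref{sec:gram} we deduce the symbol of the Gram sequence. Section~\ref{sec:zero} treats the geometry behind its zero set, and Section~\ref{sec:cond} the conditioning and the divergence. Some consequences are given in Section~\ref{sec:further} and open problems in Section~\ref{sec:conclusions}.

\section{Weighted histopolation matrices on convex bodies and the main results}\label{sec:setting}

Let $K\subset\RR^d$ be compact and convex, with nonempty interior. Let $\PP_n$ be the space of complex polynomials of total degree at most $n$, and let $M_n=\dim\PP_n\sim n^d/d!$. The degree $n$ is always large and may run through any infinite set of integers. The letters $c,C$ denote positive constants independent of $n$.

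We fix an integrable weight $w$, smooth and positive in $\intr K$ and bounded below by a positive multiple of a power of the distance to $\partial K$. We write $\|\cdot\|_w$ for the norm of $L^2(K,w)$ and $\|\cdot\|_K$ for the uniform norm. By Markov's inequality $\|\nabla p\|_K\le Cn^2\|p\|_K$, we have $|p|\ge\|p\|_K/2$ on a ball of radius $cn^{-2}$ in $K$. Hence
\begin{equation}\label{eq:nik}
c\|p\|_w\le\|p\|_K\le n^C\|p\|_w,\qquad p\in\PP_n.
\end{equation}

A \emph{pattern} consists of compactly supported probability measures $m_1,\dots,m_r$ on $\RR^d$. We require that the support of each $m_s$ contain a point outside the supports of all the translates $m_{s'}(\cdot-j)$, $j\in\ZZ^d$, $(j,s')\ne(0,s)$. Examples are point masses which are distinct modulo $\ZZ^d$, and uniform measures on the cells of a periodic triangulation. We define the column vector
\[
\mm(\theta)=\Big(\int e^{\ii\theta\cdot u}\dd m_s(u)\Big)_{s=1}^r .
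\]

A \emph{mesh} consists of a pattern, a nonempty bounded open set $Y\subset\RR^d$, injective $C^\infty$ maps $g_n,g:Y\to\intr K$ with $J=|\det g'|>0$, and positive $C^\infty$ functions $a_n,a$ on $Y$. We assume that $g_n\to g$ and $a_n\to a$ locally uniformly, with all derivatives. The mesh is \emph{analytic} if every point of $Y$ has a complex neighborhood in which $g_n$ and $a_n$ extend holomorphically and converge uniformly. The set $Y$ may be disconnected and nothing is assumed at its boundary, so piecewise defined maps are included. The mesh functionals are
\begin{equation}\label{eq:L}
L_{j,s}(f)=\int \big(a_n\cdot f\circ g_n\big)\Big(\frac{j+u}{n}\Big)\dd m_s(u),
\end{equation}
for those $j\in\ZZ^d$ with $(j+\operatorname{supp}m_s)/n\subset Y$. Point masses and $a_n=1$ give interpolation. Uniform measures on cells and $a_n=(\omega\circ g_n)|\det g_n'|$ give histopolation with weight $\omega$; see also Remark~\ref{rem:scaling}.

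A sequence is called \emph{negligible} if it is $O(n^{-\ell})$ for every $\ell$. \emph{For an analytic mesh, the word means $O(e^{-cn})$ for some $c>0$.}

A \emph{system} is a list $\mathcal L_n$ of $N_n$ functionals, given by measures on $K$ of total variation at most $n^C$. It \emph{follows the mesh} if $N_n=r|Y|n^d+o(n^d)$ and, for each compact $Y'\subset Y$, it contains all but $o(n^d)$ of the $L_{j,s}$ with $j/n\in Y'$. With an orthonormal basis $p_1,\dots,p_{M_n}$ of $\PP_n$ in $L^2(K,w)$, its matrix is
\[
H_n=n^{-d/2}\,[L(p_i)]_{L\in\mathcal L_n,\ 1\le i\le M_n}.
\]
We identify polynomials with their coefficient vectors. By the singular values of $H_n$ we mean the square roots $\sigma_1\le\dots\le\sigma_{N_n}$ of the eigenvalues of $H_nH_n^*$. If $H_n$ is square and nonsingular, the system is \emph{unisolvent}. Then $I_nf\in\PP_n$ denotes the polynomial with the same data as $f$, and
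\[
\Lambda_n=\sup_{0\ne p\in\PP_n}\frac{\|p\|_K}{\max_{L\in\mathcal L_n}|L(p)|}
\]
is the Lebesgue constant.

A \emph{partition} is a finite family $\lambda=(\lambda_i)$ of nonzero affine functions, nonnegative on $K$, with sum $1$. For $x\in\intr K$ and $v\in\RR^d$, we set
\begin{equation}\label{eq:delta}
\delta_\lambda(x,v)=\Big(\sum_i\frac{(\nabla\lambda_i\cdot v)^2}{\lambda_i(x)}\Big)^{1/2},
\qquad \delta(x,v)=\sup_\lambda\delta_\lambda(x,v).
\end{equation}
As we shall see, $\delta$ is the Baran metric. The \emph{frequency body} and its pullback are
\[
\Omega_x=\{\xi\in\RR^d:\xi\cdot v\le\delta(x,v)\text{ for all }v\},
\qquad \Omega(y)=g'(y)^\top\Omega_{g(y)}.
\]
For $y\in Y$ and $\theta\in[-\pi,\pi]^d$, let $S(y,\theta)=\{k\in\ZZ^d:\theta+2\pi k\in\Omega(y)\}$. The symbol is the $r\times r$ matrix
\begin{equation}\label{eq:kappa}
\kappa(y,\theta)=\frac{a(y)^2}{w(g(y))J(y)}\sum_{k\in S(y,\theta)}\mm(\theta+2\pi k)\,\mm(\theta+2\pi k)^*,
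\end{equation}
and the normalized measure of its zero set, counted with multiplicity, is
\[
\mu_0=\frac1{r|Y|(2\pi)^d}\int_Y\int_{[-\pi,\pi]^d}\dim\ker\kappa(y,\theta)\dd\theta\dd y .
\]
For $K=[-1,1]$ we have $\Omega(y)=[-q(y),q(y)]$ with $q=|g'|/\sqrt{1-g^2}$, and for $r=1$ we recover the number $\mu_0$ of~\cite{GNS}.

\begin{theorem}\label{thm:symbol}
Let the system follow a mesh. Then, for every $F\in C_c(\RR)$,
\begin{equation}\label{eq:dist}
\lim_{n\to\infty}\frac1{N_n}\sum_{i=1}^{N_n}F(\sigma_i)
=\frac1{r|Y|(2\pi)^d}\int_Y\int_{[-\pi,\pi]^d}\tr F\big(\sqrt{\kappa(y,\theta)}\big)\dd\theta\dd y .
\end{equation}
Moreover, $\sigma_{\lceil tN_n\rceil}$ is negligible for every $t\in(0,\mu_0)$.
\end{theorem}

We call $K$ \emph{exceptional} if it is an interval, a parallelogram or a centrally symmetric hexagon.

\begin{theorem}\label{thm:main}
\begin{itemize}
\item[(i)] Suppose that $K$ is not exceptional, and let a unisolvent system follow a mesh. Then $\mu_0>0$, and $\Lambda_n$ and the spectral condition number $\operatorname{cond}H_n$ grow faster than any power of $n$. If the mesh is analytic, both are at least $e^{cn}$, and there is a function $f$, holomorphic in a complex neighborhood of $K$, such that
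\[
\limsup_{n\to\infty}\|I_nf\|_K^{1/n}>1 .
\]
\item[(ii)] If $K$ is exceptional, there is a unisolvent system of point values which follows an analytic mesh with $\mu_0=0$ and satisfies $\Lambda_n\le n^C$.
\end{itemize}
\end{theorem}

For the local result, let $\mathcal O(K)=\intr K$ if $d\ge3$, and $\mathcal O(K)=\emptyset$ if $d=1$. If $d=2$, let $\mathcal O(K)$ be the set of $x\in\intr K$ for which $\Omega_x$ is not a polygon with at most six vertices. This set is open. It is the whole interior for triangles and strictly convex planar bodies, and it is empty only for exceptional bodies (Proposition~\ref{prop:class}).

\begin{theorem}\label{thm:local}
Consider a unisolvent system, a mesh, and a nonempty open set $U\subset g(Y)\cap\mathcal O(K)$. Suppose that the members of $\mathcal L_n$ whose support meets $U$ are exactly the mesh functionals whose support meets $U$. Then $\Lambda_n$ and $\operatorname{cond}H_n$ grow faster than any power of $n$. If the mesh is analytic, both are at least $e^{cn}$.
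\end{theorem}

Formula~\eqref{eq:kappa} indicates the mechanism. At the position $y$ and the grid frequency $\theta$, there are $r$ data for $\#S(y,\theta)$ polynomial frequencies. Stability forces these numbers to agree almost everywhere, so the lattice translates of $\Omega(y)$ must cover space exactly $r$ times.

\section{Asymptotic representation by wave packets}\label{sec:packets}

\subsection{The frequency body}

For $\eta\ne0$, let $\Sigma_\eta$ be the smallest closed slab with normal $\eta$ containing $K$, and set
\[
A_\eta(x)=\max_{x'\in K}\eta\cdot(x'-x),\qquad
\rho_\eta=\sqrt{A_\eta A_{-\eta}},\qquad \xi_\eta=\eta/\rho_\eta .
\]
The two-term partition proportional to $(A_\eta,A_{-\eta})$ gives $\delta_\lambda(x,v)=|\xi_\eta(x)\cdot v|$. Hence $\pm\xi_\eta(x)\in\Omega_x$. In particular, the diameter of $\Omega_x$ tends to infinity as $x$ tends to a point of $\partial K$.

\begin{lemma}\label{lem:ellipse}
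The supremum in~\eqref{eq:delta} is attained, and $\delta(x,\cdot)$ is a norm which depends continuously on $x$. Moreover, $\delta(x,v)\le1$ if and only if, for some centre $o$, the possibly degenerate ellipse
\begin{equation}\label{eq:ellipse}
\mathcal E(t)=o+(x-o)\cos t+v\sin t,\qquad t\in\RR,
\end{equation}
is contained in $K$.
\end{lemma}

\begin{proof}
Let $Q_x=\{\eta:A_\eta(x)\le1\}$ be the polar body of $K-x$. Partitions are the families $\lambda_i(x')=t_i(1-\eta_i\cdot(x'-x))$ with $\eta_i\in Q_x$, $t_i>0$, and
\begin{equation}\label{eq:moment}
\sum t_i=1,\qquad\sum t_i\eta_i=0;\qquad\text{then}\quad\delta_\lambda(x,v)^2=\sum t_i(\eta_i\cdot v)^2 .
\end{equation}
Thus $\delta(x,\cdot)$ is a finite seminorm, and it is a norm because $\xi_\eta(x)\in\Omega_x$ for all $\eta$. Continuity follows since $\lambda_i(x')/\lambda_i(x)\to1$ as $x'\to x$, uniformly over all partitions.

The point $(0,\delta(x,v)^2)$ is the highest point above $\eta=0$ of the compact set $\conv\{(\eta,(\eta\cdot v)^2):\eta\in Q_x\}$. So the supremum is attained. Since $0\in\intr Q_x$, this set has a nonvertical upper supporting hyperplane there. Therefore $\delta(x,v)\le1$ if and only if there is $e\in\RR^d$ with $(\eta\cdot v)^2\le1+2\eta\cdot e$ on $Q_x$. This inequality is equivalent to
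\[
\sqrt{(\eta\cdot e)^2+(\eta\cdot v)^2}\le1+\eta\cdot e .
\]
With $o=x-e$, it says that $\eta\cdot(\mathcal E(t)-x)\le1$ for all $t$ and all $\eta\in Q_x$, that is, $\mathcal E\subset K$.
\end{proof}

Burns, Levenberg, Ma'u and R\'ev\'esz~\cite[Theorems~1.1 and~4.1]{BLMR} proved that the norm defined by these ellipses is the Baran metric. They also proved that the Monge--Amp\`ere measure of $K$, of total mass $(2\pi)^d$, equals $d!\,|\Omega_x|\dd x$ and has no mass on $\partial K$. Hence
\begin{equation}\label{eq:volume}
\int_{K}|\Omega_x|\dd x=\frac{(2\pi)^d}{d!}.
\end{equation}

\begin{remark}\label{rem:examples}
We recall three classical cases. If $K$ is a simplex, so is $Q_x$, and by convexity the maximum in~\eqref{eq:moment} is attained by the unique distribution with mean zero on its vertices. Hence $\Omega_x$ is an ellipsoid. If $K=-K$ is the intersection of a family of slabs $\Sigma_\eta$, the choice $o=0$ in~\eqref{eq:ellipse} shows that $\Omega_x$ is the closed convex hull of the corresponding points $\pm\xi_\eta(x)$. For the unit ball this gives $\delta(x,v)^2=v^\top(I-xx^\top)^{-1}v$, so $\Omega_x$ is again an ellipsoid.
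\end{remark}

\begin{lemma}\label{lem:growth}
Let $x_0\in\intr K$ and $0<\varepsilon<1$. There are a complex neighborhood of $x_0$ and a continuous plurisubharmonic function $V\ge0$ on $\CC^d$, with $V=0$ on $K$ and $V(z)\le\log(1+|z|)+C$, such that in this neighborhood
\begin{align}
|p(z)|&\le\|p\|_K\exp\Big(\frac{n\,\delta(x_0,\im z)}{1-\varepsilon}\Big),\qquad p\in\PP_n,\label{eq:upper}\\
V(z)&\ge(1-\varepsilon)\,\delta(x_0,\im z).\label{eq:lower}
\end{align}
\end{lemma}

\begin{proof}
Write $\im z=(1-\varepsilon)v\sinh\tau$ with $\delta(x_0,v)=1$ and $\tau\ge0$. Let $\mathcal E\subset K$ be an ellipse~\eqref{eq:ellipse} for $(x_0,v)$. Define $x'$ by $z=(1-\varepsilon)\mathcal E(\ii\tau)+\varepsilon x'$. The point $x'$ is real and tends to $x_0$ as $z\to x_0$, since $o\in K$. So we may assume $x'\in K$. Then $p((1-\varepsilon)\mathcal E(t)+\varepsilon x')$ is a trigonometric polynomial of degree at most $n$, bounded by $\|p\|_K$. Its value at $t=\ii\tau$ is at most $e^{n\tau}\|p\|_K$ in modulus, and $\tau\le\sinh\tau$ gives~\eqref{eq:upper}.

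For a partition $\lambda$, let $V_\lambda(z)=\operatorname{arccosh}\sum_i|\lambda_i(z)|$. This is Baran's extremal function of a simplex~\cite[Section~5.4]{Klimek} composed with an affine map, so it is plurisubharmonic. It vanishes on $K$ and has logarithmic growth. From $|\lambda_i(x+\ii v)|^2=\lambda_i(x)^2+(\nabla\lambda_i\cdot v)^2$ we get
\[
V_\lambda(x+\ii v)=\delta_\lambda(x,v)\big(1+O(|v|^2)\big)
\]
near $x_0$. By compactness, finitely many partitions satisfy $\max_\lambda\delta_\lambda(x_0,\cdot)\ge(1-\varepsilon/2)\delta(x_0,\cdot)$. We take for $V$ the maximum of their $V_\lambda$.
\end{proof}

\subsection{Gaussian packets}

Fix $y_0\in Y$ and put $x_0=g(y_0)$. An \emph{amplitude} is a sequence $b=b_n$ of smooth functions, supported in a fixed compact subset of $Y$, each of whose derivatives is bounded uniformly in $n$. For an analytic mesh, we also require that $b_n$ agree near $y_0$ with uniformly bounded holomorphic functions on a fixed complex neighborhood of $y_0$. For $\zeta\in\RR^d$, we define
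\[
E[b,\zeta](y)=b(y)\exp\big(\ii n\,\zeta\cdot y-n|y-y_0|^2\big).
\]
The next two lemmas replace the asymptotic formula for Jacobi polynomials used in~\cite{GNS}.

\begin{lemma}\label{lem:in}
Let $\zeta\in\intr\Omega(y_0)$ and let $f_n=E[b,\zeta]\circ g_n^{-1}$, extended by zero to $K$. There are $p\in\PP_n$ such that $\|f_n-p\|_K$ is negligible.
\end{lemma}

\begin{proof}
Outside any fixed neighborhood of $x_0$, the function $f_n$ is exponentially small.

Suppose first that the mesh is analytic. Near $x_0$ the inverses $\psi_n=g_n^{-1}$ are holomorphic and converge uniformly to $\psi=g^{-1}$. There $f_n$ extends holomorphically as $(b\circ\psi_n)e^{n\Phi\circ\psi_n}$, where $\Phi(y)=\ii\zeta\cdot y-(y-y_0)\cdot(y-y_0)$. We have
\[
\re\Phi(y)=-\zeta\cdot\im y+2|\im y|^2-|y-y_0|^2 .
\]
As $z\to x_0$, we have $\im\psi(z)=\psi'(x_0)\im z+o(|\im z|)$. Moreover, $\psi'(x_0)^\top\zeta\in(1-2\varepsilon)\Omega_{x_0}$ for some $\varepsilon\in(0,1/2)$. Thus~\eqref{eq:lower} gives, for a small $\rho>0$,
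\[
\re\Phi(\psi(z))\le V(z)-c|z-x_0|^2,\qquad|z-x_0|\le2\rho .
\]
Let $\chi_0$ be a smooth function on $\CC^d$, supported in this ball and equal to $1$ for $|z-x_0|\le\rho$. Since $\psi_n\to\psi$, there is $c_1>0$ such that $|f_n\bar\partial\chi_0|\le Ce^{nV-c_1n}$.

The form $f_n\bar\partial\chi_0$ is $\bar\partial$-closed. By H\"ormander's theorem~\cite[Theorem~4.4.2]{Hor}, there is $u$ with $\bar\partial u=f_n\bar\partial\chi_0$ and
\[
\int_{\CC^d}\frac{|u|^2e^{-2nV}}{(1+|z|^2)^2}\le\int_{\CC^d}|f_n\bar\partial\chi_0|^2e^{-2nV}\le Ce^{-2c_1n}.
\]
The function $p=\chi_0f_n-u$ is entire and $\int|p|^2(1+|z|^2)^{-n-2}<\infty$. Hence it is a polynomial of degree less than $n+2-d$, and $p\in\PP_n$.

On a fixed bounded complex neighborhood of $K$ we have $V\le c_1/2$. There the $L^2$ norm of $u$ and the supremum of $|\bar\partial u|$ are $O(e^{-c_1n/2})$. By the Bochner--Martinelli formula, these two quantities bound $\|u\|_K$ up to a constant. This proves the analytic case.

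For a smooth mesh, fix $\ell\ge2$. Near $x_0$, replace $\psi_n$ and $b\circ\psi_n$ by their Taylor polynomials of degree $2\ell-1$ at $x_n=g_n(y_0)$. In a small neighborhood, this changes $f_n$ by at most $Cn|x-x_n|^{2\ell}e^{-cn|x-x_n|^2}=O(n^{1-\ell})$. The previous argument applies to the new function. Hence the distance from $f_n$ to $\PP_n$ is $O(n^{1-\ell})$ for every $\ell$.
\end{proof}

\begin{lemma}\label{lem:out}
Let $\varepsilon>0$. There is a negligible sequence $\varepsilon_n$, depending on the amplitude $b$ only through the bounds and sets in its definition, such that
\[
\Big|\int p(g_n(y))\,\overline{E[b,\zeta](y)}\dd y\Big|\le\frac{\varepsilon_n\|p\|_K}{(1+|\zeta|)^{d+1}}
\]
for all $p\in\PP_n$ and all $\zeta$ with $\operatorname{dist}(\zeta,\Omega(y_0))\ge\varepsilon$.
\end{lemma}

\begin{proof}
Let $\|p\|_K=1$. Integration by parts and Markov's inequality bound the integral by $n^C(1+|\zeta|)^{-2d-2}$. By taking a geometric mean, it suffices to prove a negligible bound which is uniform in $\zeta$. We may integrate over a small ball $|y-y_0|\le\rho$ only, since the rest is exponentially small.

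Let the mesh be analytic. The support function of $\Omega(y_0)$ is $h(\nu)=\delta(x_0,g'(y_0)\nu)$. Choose a unit vector $\nu$ with $\zeta\cdot\nu\ge h(\nu)+\varepsilon$. Let $\tau(y)\in[0,\tau_0]$ be smooth, compactly supported in the open ball, and equal to $\tau_0$ near $y_0$, where $0<\tau_0\le\varepsilon/4$. The integrand extends holomorphically, so by Stokes' theorem we may move the ball to the contour $z=y-\ii\tau(y)\nu$.

Since $g_n$ is real on real points, $|\im g_n(z)+\tau g'(y_0)\nu|$ is an arbitrarily small multiple of $\tau$ when $\rho,\tau_0$ are small and $n$ is large. By~\eqref{eq:upper}, we can therefore fix $\rho,\tau_0$, independently of $\nu$, so that $|p(g_n(z))|\le e^{n\tau(h(\nu)+\varepsilon/2)}$. On the new contour, the integrand is then at most
\[
C\exp\big(n(-\tau\varepsilon/2+\tau^2-|y-y_0|^2)\big)\le C\exp\big(-n(\tau\varepsilon/4+|y-y_0|^2)\big)\le Ce^{-cn}.
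\]

For a smooth mesh, replace $g_n$ and $b$ on a small ball by their Taylor polynomials of degree $2\ell-1$ at $y_0$. By Markov's inequality the error is $O(n^{2-\ell})$, uniformly in $\zeta$, and the analytic argument applies to the new integral.
\end{proof}

\section{The Gram sequence}\label{sec:gram}

Let $\mathcal R$ be the algebra of functions $\varphi(\theta)=\int e^{\ii\theta\cdot u}\dd\nu(u)$, where $\nu$ is a compactly supported complex measure. Its elements are real analytic, and it is closed under translation and conjugation. We set
\[
\varphi(\DD)f(y)=\int f(y+u/n)\dd\nu(u),\qquad e_k(y)=e^{2\pi\ii nk\cdot y}.
\]
The map $\varphi\mapsto\varphi(\DD)$ preserves products, the adjoint of $\varphi(\DD)$ is $\bar\varphi(\DD)$, and
\begin{equation}\label{eq:commute}
\varphi(\DD)(e_kf)=e_k\,\varphi(\DD+2\pi k)f .
\end{equation}
Furthermore, $e_kE[b,\zeta]=E[b,\zeta+2\pi k]$, and
\begin{equation}\label{eq:calculus}
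\varphi(\DD)E[b,\zeta]=E[\tilde b,\zeta],\qquad \tilde b(y_0)=\varphi(\zeta)b(y_0)+O(1/n).
\end{equation}
Indeed, $\tilde b(y)=\int b(y+u/n)e^{\ii\zeta\cdot u-2(y-y_0)\cdot u-|u|^2/n}\dd\nu(u)$. This is an amplitude, with bounds independent of $\zeta$. In this notation, the vector $L_j(f)=(L_{j,s}(f))_s$ is the value of $\mm(\DD)(a_n\cdot f\circ g_n)$ at $j/n$.

For a finite set $S\subset\ZZ^d$, let $B_S(\theta)$ be the matrix with columns $\mm(\theta+2\pi k)$, $k\in S$. We call $(y,\theta)$ \emph{regular} if no point $\theta+2\pi k$ lies on $\partial\Omega(y)$, and every minor of every $B_S$ which vanishes at $\theta$ vanishes identically. For each $y$, almost every $\theta$ is regular.

\begin{lemma}\label{lem:cramer}
Let $(y,\theta)$ be regular, and let $B$ be $B_S$ or $B_S^*$. Every vector of $\ker B(\theta)$ is the value at $\theta$ of a vector $\gamma$ with entries in $\mathcal R$ and $B\gamma\equiv0$.
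\end{lemma}

\begin{proof}
Choose a nonsingular submatrix of $B(\theta)$ of maximal order. For each column outside it, Cramer's rule gives a vector whose entries are zero or signed minors of $B$ of that order. Its product with any row of $B$ is zero or a larger minor, which vanishes identically. The values of these vectors at $\theta$ form a basis of $\ker B(\theta)$.
\end{proof}

Let $Y'$ be an open set with closure in $Y$ and with boundary of measure zero. Let $H_n'$ be the matrix of all the $L_{j,s}$ with $j/n\in Y'$, and let $G_n=H_n'H_n'^*$. With $c_n=(2/(\pi n))^{d/4}$, we define
\[
\phi_{y,\theta}=c_n\big(e^{\ii\theta\cdot j-n|j/n-y|^2}\big)_{j/n\in Y'},\qquad y\in\RR^d.
\]
The norms $\|\phi_{y,\theta}\|$ are uniformly bounded and tend to $1$ for $y\in Y'$. If $y_0\in Y'$ and $\mathbf b$ is a $\CC^r$-valued amplitude, then $|\mathbf b(y)-\mathbf b(y_0)|\le C|y-y_0|$. Hence, in the Euclidean norm,
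\begin{equation}\label{eq:freeze}
c_n\big(E[\mathbf b,\theta+2\pi k](j/n)\big)_{j/n\in Y'}=\phi_{y_0,\theta}\otimes\mathbf b(y_0)+O(n^{-1/2}),\qquad k\in\ZZ^d.
\end{equation}

\begin{proposition}\label{prop:gram}
Let $(y_0,\theta)$ be regular, with $y_0\in Y'$, and let $\beta\in\CC^r$. Write $\phi=\phi_{y_0,\theta}$ and $\kappa=\kappa(y_0,\theta)$.
\begin{itemize}
\item[(i)] We have $\|G_n(\phi\otimes\beta)-\phi\otimes\kappa\beta\|\to0$.
\item[(ii)] If $\kappa\beta=0$, there are vectors $v_n=\phi\otimes\beta+o(1)$ such that $\|H_n'^*v_n\|$ is negligible.
\end{itemize}
\end{proposition}

\begin{proof}
Put $S=S(y_0,\theta)$ and $\zeta_k=\theta+2\pi k$. Let $\chi\in C_c^\infty(Y')$ equal $1$ near $y_0$. For an amplitude $\mathbf b$ supported in $Y'$, let $v=(E[\mathbf b,\theta](j/n))_j$. Poisson summation gives, for $p\in\PP_n$,
\begin{equation}\label{eq:poisson}
\langle p,H_n'^*v\rangle_w=n^{d/2}\sum_{k\in\ZZ^d}\int a_n\,(p\circ g_n)\,\overline{E[b_k,\zeta_k]}\dd y,
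\qquad E[b_k,\zeta_k]=\mm(\DD)^*E[\mathbf b,\zeta_k].
\end{equation}
The bounds of the amplitudes $b_k$ do not depend on $k$. By Lemma~\ref{lem:out} and~\eqref{eq:nik}, the terms with $k\notin S$ contribute a negligible multiple of $\|p\|_w$.

To prove (ii), note that $\kappa\beta=0$ means $B_S(\theta)^*\beta=0$. Lemma~\ref{lem:cramer} gives $\gamma$ with $\gamma(\theta)=\beta$ and $B_S^*\gamma\equiv0$; if $S$ is empty, take $\gamma\equiv\beta$. Choose $E[\mathbf b,\theta]=\gamma(\DD)E[\chi,\theta]$. By~\eqref{eq:commute}, the terms of~\eqref{eq:poisson} with $k\in S$ vanish. By~\eqref{eq:calculus} and~\eqref{eq:freeze}, the vectors $v_n=c_nv$ have the required properties.

To prove (i), we regard the mesh as merely smooth and take $\mathbf b=\chi\beta$. For $k\in S$, the integral in~\eqref{eq:poisson} equals $\langle p,f_k\rangle_w$, where
\[
f_k\circ g_n=E\Big[\frac{a_nb_k}{(w\circ g_n)|\det g_n'|},\zeta_k\Big],
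\qquad b_k(y_0)=\mm(\zeta_k)^*\beta+O(1/n).
\]
By Lemma~\ref{lem:in}, there is $q\in\PP_n$ with $\|q-\sum_{k\in S}f_k\|_K$ negligible. Then the polynomial $H_n'^*v-n^{d/2}q$ is negligible in $\|\cdot\|_w$, and by~\eqref{eq:nik} also in $\|\cdot\|_K$. Therefore, up to a negligible error, $G_nv=\sum_{k\in S}(L_j(f_k))_j$. Applying~\eqref{eq:calculus} and~\eqref{eq:freeze} to each term, we obtain
\[
c_nG_nv=\phi\otimes\frac{a(y_0)^2}{w(g(y_0))J(y_0)}\sum_{k\in S}\mm(\zeta_k)\mm(\zeta_k)^*\beta+o(1).
\]
Finally, $c_nv-\phi\otimes\beta$ is exponentially small, while $\|G_n\|\le n^C$ by~\eqref{eq:nik}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:symbol}]
Integrating first in $\theta$, we find $(2\pi)^{-d}\iint\phi_{y,\theta}\phi_{y,\theta}^*\dd\theta\dd y=n^{-d}I$. Hence, for a bounded function $F$,
\begin{equation}\label{eq:trace}
\frac{\tr F(G_n)}{n^d}=\frac1{(2\pi)^d}\int_{\RR^d}\int_{[-\pi,\pi]^d}\sum_{s=1}^r
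\big\langle F(G_n)(\phi_{y,\theta}\otimes\beta_s),\phi_{y,\theta}\otimes\beta_s\big\rangle\dd\theta\dd y .
\end{equation}
The inner sum does not depend on the orthonormal basis $(\beta_s)$, so we may use eigenvectors of $\kappa(y,\theta)$ when $y\in Y'$. The case $F=1$ shows that the region $y\notin Y'$ contributes $o(1)$.

If $F$ is also continuous, Proposition~\ref{prop:gram}(i) and the spectral theorem show that the inner sum tends to $\tr F(\kappa(y,\theta))$ at each regular point with $y\in Y'$. By dominated convergence,
\[
n^{-d}\tr F(G_n)\to(2\pi)^{-d}\int_{Y'}\int\tr F(\kappa)\dd\theta\dd y .
\]
The matrices $G_n$ and $H_nH_n^*$ have a common principal submatrix, obtained by deleting at most $r|Y\setminus Y'|n^d+o(n^d)$ rows and columns in total. By interlacing, their eigenvalue counting functions differ by at most this number. Letting $Y'$ exhaust $Y$ and taking square roots proves~\eqref{eq:dist}.

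Suppose now that $t<\mu_0$ and that $\sigma_{\lceil tN_n\rceil}$ is not negligible. Along a subsequence it exceeds $\tau_n$, where $\tau_n$ is a fixed power of $1/n$ in the smooth case and $\tau_n=e^{-o(n)}$ in the analytic case. Let $\Pi_n$ be the spectral projection of $G_n$ for $[0,\tau_n^2]$. The vectors of Proposition~\ref{prop:gram}(ii) satisfy
\[
\|(I-\Pi_n)v_n\|\le\tau_n^{-1}\|H_n'^*v_n\|\to0 .
\]
Thus~\eqref{eq:trace} and Fatou's lemma give
\[
\liminf n^{-d}\tr\Pi_n\ge(2\pi)^{-d}\int_{Y'}\int\dim\ker\kappa\dd\theta\dd y .
\]
For a sufficiently large $Y'$, interlacing shows that more than $\lceil tN_n\rceil$ singular values of $H_n$ are at most $\tau_n$. This is a contradiction.
\end{proof}

\section{The zero set and lattice tilings}\label{sec:zero}

In this section $d\ge2$. A convex body $\Omega$ \emph{multi-tiles} with a lattice $\Gamma$ if $\sum_{\gamma\in\Gamma}1_{\Omega+\gamma}$ is constant almost everywhere. We use three known properties of such a body, when $\Omega=-\Omega$.
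\begin{itemize}
\item[(T1)] $\Omega$ is a polytope.
\item[(T2)] Its facets are centrally symmetric (Gravin, Robins and Shiryaev~\cite{GRS}).
\item[(T3)] If $d=2$ and $[\xi,\xi']$ is an edge, then $\xi+\xi'\in\Gamma$ or $\xi-\xi'\in\Gamma$ (Bolle~\cite{Bolle}).
\end{itemize}
We recall the reason for (T1). The distributional gradient of the sum vanishes, and two convex hypersurfaces have equal or opposite normals at almost all common points. So almost every point of $\partial\Omega$ lies on a translate with the opposite normal. Such a translate is separated from $\Omega$ by a hyperplane, and only finitely many translates meet $\Omega$. Hence finitely many supporting hyperplanes cover $\partial\Omega$.

Let $\mathcal N$ be the set of unit normals to the $(d-1)$-dimensional faces of $K-K$. It is at most countable.

\begin{lemma}\label{lem:vertex}
\begin{itemize}
\item[(i)] If $\delta(x,v)=\xi_\eta(x)\cdot v=1$, the centre of any ellipse~\eqref{eq:ellipse} contained in $K$ lies on the middle hyperplane of $\Sigma_\eta$.
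\item[(ii)] If $\Omega_x$ is a polytope, each of its vertices equals $\xi_\eta(x)$ for some $\eta\in\mathcal N$.
\end{itemize}
\end{lemma}

\begin{proof}
We abbreviate $A=A_\eta(x)$ and $B=A_{-\eta}(x)$.

(i) Let $\alpha=\eta\cdot(x-o)$ and $R=\sqrt{\alpha^2+AB}$. The function
\[
\eta\cdot(\mathcal E(t)-x)=-\alpha+\alpha\cos t+\sqrt{AB}\sin t
\]
has range $[-R-\alpha,R-\alpha]\subset[-B,A]$. Since $(R-\alpha)(R+\alpha)=AB$, the two intervals coincide, which proves (i). The ellipse touches the two sides of $\Sigma_\eta$ at $t_0$ and $t_0+\pi$, where $t_0\in(0,\pi)$ and $\cos t_0=(B-A)/(A+B)$.

(ii) For a vertex $\xi$, we have $\delta(x,v)=\xi\cdot v>0$ on an open cone $\mathcal C$. Fix $v_0\in\mathcal C$ and a partition $\lambda$ attaining $\delta(x,v_0)$. The quadratic form $(\xi\cdot v)^2-\delta_\lambda(x,v)^2$ has a local minimum at $v_0$, so it is positive semidefinite. Hence in~\eqref{eq:moment} we have $\eta_i=s_i\eta$, where $\eta=\xi/|\xi|$ and $-1/B\le s_i\le1/A$. Averaging the inequalities $(1/A-s_i)(s_i+1/B)\ge0$ gives $\sum t_is_i^2\le1/(AB)$. Thus
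\[
\xi\cdot v_0=\delta_\lambda(x,v_0)\le\xi_\eta(x)\cdot v_0\le\delta(x,v_0)=\xi\cdot v_0,
\]
and $\xi=\xi_\eta(x)$.

Let $K_\pm$ be the faces of $K$ with outer normals $\pm\eta$. For each $v\in\mathcal C$ with $\xi\cdot v=1$, the contact points $z_\pm\in K_\pm$ found in (i) satisfy
\[
2v\sin t_0=(1+\cos t_0)(z_+-x)-(1-\cos t_0)(z_--x).
\]
These vectors $v$ fill a set of dimension $d-1$, and $t_0$ does not depend on $v$. Hence the face $K_+-K_-$ of $K-K$ has dimension $d-1$.
\end{proof}

\begin{proposition}\label{prop:notile}
For almost every $x\in\mathcal O(K)$, the body $\Omega_x$ does not multi-tile with any lattice.
\end{proposition}

\begin{proof}
Let $\eta_1,\dots,\eta_l$ be pairwise nonparallel. On a generic line meeting $\intr K$, the functions $\rho_{\eta_i}^2$ are quadratics whose zeros are all simple and distinct. Analytic continuation around one zero changes the sign of exactly one $\rho_{\eta_i}$. So the $\rho_{\eta_i}$ are linearly independent, and so are their reciprocals. By analyticity, a nontrivial combination of either family vanishes only on a null subset of $\intr K$.

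Suppose that $x\in\mathcal O(K)$ and that $\Omega_x$ multi-tiles. By (T1), Lemma~\ref{lem:vertex}(ii) applies.

If $d\ge3$, a facet has at least $2(d-1)\ge d+1$ vertices, by (T2). Hence there are pairwise nonparallel $\eta_0,\dots,\eta_d\in\mathcal N$ and a vector $v$ with $\eta_i\cdot v=\rho_{\eta_i}(x)$. Fix one nontrivial relation $\sum s_i\eta_i=0$ for each such tuple. Then $\sum s_i\rho_{\eta_i}(x)=0$.

If $d=2$, the polygon has at least eight vertices. Four consecutive ones, $\xi_i=\xi_{\eta_i}(x)$, are pairwise nonparallel. By (T3), three vectors $\xi_1\pm\xi_2$, $\xi_2\pm\xi_3$, $\xi_3\pm\xi_4$ belong to a planar lattice, so they satisfy a nontrivial integer relation. It takes the form $\sum s_i\eta_i/\rho_{\eta_i}(x)=0$, with integers $s_i$ not all zero.

In both cases $x$ belongs to a fixed countable union of null sets.
\end{proof}

\begin{proposition}\label{prop:class}
Let $d=2$. The set $\mathcal O(K)$ is open. It equals $\intr K$ if $K$ is a triangle or is strictly convex. If it is empty, then $K$ is a parallelogram or a centrally symmetric hexagon.
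\end{proposition}

\begin{proof}
A limit of convex polygons with at most six vertices has at most six vertices, so $\mathcal O(K)$ is open. The second claim follows from Remark~\ref{rem:examples} and Lemma~\ref{lem:vertex}(ii), since $\mathcal N$ is empty for strictly convex $K$.

Assume that $\mathcal O(K)=\emptyset$, and let $W$ be the open set where $\Omega_x$ has six vertices. On a connected open set where the number of vertices is constant, the vertices move continuously. Their directions lie in the countable set $\mathcal N$, so these directions are constant.

If $W=\emptyset$, then $\Omega_x=\conv\{\pm\xi_{\eta_1}(x),\pm\xi_{\eta_2}(x)\}$ in $\intr K$, with fixed $\eta_1,\eta_2$. Since $\Omega_x$ is unbounded near every boundary point, $\partial K$ lies in the boundary of the parallelogram $\Sigma_{\eta_1}\cap\Sigma_{\eta_2}$. Hence $K$ is this parallelogram.

Otherwise, let $W_0$ be a component of $W$. Scale its three directions so that $\eta_1+\eta_2+\eta_3=0$, and write $\rho_i,\xi_i,\Sigma_i$ for the associated objects. Let $P=\Sigma_1\cap\Sigma_2\cap\Sigma_3\supset K$. Since $\sum\rho_i\xi_i=0$, the polygon $\conv\{\pm\xi_i\}$ has six vertices exactly on
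\[
T=\{x\in\intr P:\rho_1(x),\rho_2(x),\rho_3(x)\text{ satisfy the strict triangle inequalities}\}.
\]
Thus $W_0\subset T$. A limit point of $W_0$ in $T$ is not on $\partial K$, because the $\xi_i$ are bounded near it. By continuity it belongs to $W_0$. So $W_0$ is a component of $T$.

We claim that $W_0\ne\intr K$. Otherwise $K=P$, as above. At each vertex of $K$ two of the $\rho_i$ vanish, and then so does the third. Hence each vertex is a corner of $\Sigma_1\cap\Sigma_2$ at which $\eta_3\cdot x$ takes one of two values. But $\eta_3\cdot x$ takes at least three values at the four corners. So $K$ is a triangle, which contradicts $\mathcal O(K)=\emptyset$.

Therefore $W_0$ has a boundary point $x\in\intr K$. There $\Omega_x=\conv\{\pm\xi_i\}$ and, say, $\rho_3=\rho_1+\rho_2$. The vector $v$ with $\xi_1\cdot v=\xi_2\cdot v=1$ satisfies $\xi_3\cdot v=-1$ and $\delta(x,v)=1$. By Lemma~\ref{lem:vertex}(i), the middle lines of the three slabs meet at a point, which we take as the origin.

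Now $\rho_i(x)^2=r_i^2-(\eta_i\cdot x)^2$. Let $Q$ be the symmetric matrix with $\eta_i^\top Q\eta_i=r_i^2$, $i=1,2,3$. A binary quadratic form is positive definite exactly when its values at $\eta_1,\eta_2,\eta_3$ are the squared sides of a nondegenerate triangle. Hence
\[
T=\{x:Q-xx^\top\text{ is positive definite}\}.
\]
This set is nonempty, convex and symmetric. So $W_0=T$ contains the origin, and the unit ball of $\delta(0,\cdot)$ is the hexagon $P$. For a vertex $v$ of $P$, two slabs satisfy the hypothesis of Lemma~\ref{lem:vertex}(i) at $x=0$. The corresponding ellipse has centre $0$, so it is the segment $[-v,v]$. Thus $v\in K$, and $K=P$.
\end{proof}

\section{Conditioning and divergence}\label{sec:cond}

In Theorems~\ref{thm:main}(i) and~\ref{thm:local}, the system contains mesh functionals with $L_{j,s}(1)\ge c$. Therefore
\begin{equation}\label{eq:reduce}
\operatorname{cond}H_n\ge \frac{c\,n^{-d/2}}{\sigma_1},\qquad\Lambda_n\ge\frac{c\,n^{-d/2}}{\sigma_1},
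\end{equation}
where the second bound follows from~\eqref{eq:nik}. So the growth statements hold as soon as $\sigma_1$ is negligible.

\begin{proof}[Proof of Theorem~\ref{thm:local}]
By Proposition~\ref{prop:notile}, there is $y_0$ with $g(y_0)\in U$ such that $\Omega(y_0)$ does not multi-tile with $2\pi\ZZ^d$. Hence there is a regular point $(y_0,\theta)$ at which $S=S(y_0,\theta)$ does not have $r$ elements. Let $Y'$ be a small ball about $y_0$ whose closure is mapped into $U$ by $g$. The rows of $H_n'$ are then rows of $H_n$.

If $\#S<r$, the matrix $\kappa(y_0,\theta)$ is singular. Extending the vectors of Proposition~\ref{prop:gram}(ii) by zero shows that $\sigma_1$ is negligible.

If $\#S>r$, Lemma~\ref{lem:cramer} gives $\gamma=(\gamma_k)_{k\in S}$ with $B_S\gamma\equiv0$ and $\gamma(\theta)\ne0$. With $\chi\in C_c^\infty(Y')$ equal to $1$ near $y_0$, set
\[
f=\sum_{k\in S}e_k\,\gamma_k(\DD)E[\chi,\theta].
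\]
Since $e_k(j/n)=1$, identity~\eqref{eq:commute} shows that $\mm(\DD)f$ vanishes at every $j/n$. The function $(f/a_n)\circ g_n^{-1}$ is supported in $U$, so it is annihilated by the whole system. By~\eqref{eq:calculus},
\[
\int_{[0,1]^d}|f(y_0+u/n)|^2\dd u\to|\gamma(\theta)|^2>0 .
\]
Lemma~\ref{lem:in}, applied to each term, gives $p\in\PP_n$ with $\|p\|_K\ge c$ and with negligible data. By~\eqref{eq:nik}, the ratio $\|H_np\|/\|p\|_w$ is negligible. As $H_n$ is square, so is $\sigma_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Since $N_n=M_n$, we have $r|Y|=1/d!$. Suppose that $\mu_0=0$. Then $\#S(y,\theta)\ge r$ almost everywhere, and~\eqref{eq:volume} gives
\[
(2\pi)^dr|Y|\le\int_Y\int\#S\dd\theta\dd y=\int_Y|\Omega(y)|\dd y=\int_{g(Y)}|\Omega_x|\dd x\le\frac{(2\pi)^d}{d!}.
\]
Both inequalities are equalities. Thus $g(Y)$ has full measure in $K$, and almost every $\Omega_x$ multi-tiles. By Propositions~\ref{prop:notile} and~\ref{prop:class}, $K$ is exceptional, contrary to the hypothesis. So $\mu_0>0$, and the growth statements follow from Theorem~\ref{thm:symbol} and~\eqref{eq:reduce}.

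Let the mesh be analytic. Choose a compact $Y'\subset Y$ such that all but $\mu_0N_n/4$ members of $\mathcal L_n$ are mesh functionals with $j/n\in Y'$. At least $\mu_0N_n/2$ singular values are exponentially small. The span of their left singular vectors therefore contains a nonzero vector $v$ supported on these mesh functionals. Normalize $v$ so that its entry of largest modulus is $v_{j_0,s_0}=1$. The functional $L=\sum\bar v_{j,s}L_{j,s}$ satisfies
\begin{equation}\label{eq:small}
|L(p)|\le e^{-c_1n}\|p\|_K,\qquad p\in\PP_n,
\end{equation}
for some $c_1>0$.

By the definition of a pattern, there are nonnegative $h_s\in C_c^\infty(\RR^d)$ with $\int h_s\dd m_s>0$ which vanish on the supports of all the other translates. Put $h(x)=h_{s_0}(ng_n^{-1}(x)-j_0)$, extended by zero. Then $L(h)\ge c_0>0$. The function $h$ has Lipschitz constant at most $Cn$ and is supported within distance $C/n$ of $x_n=g_n(j_0/n)$.

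Let $\Psi$ be a Schwartz function of integral $1$ whose Fourier transform is supported in the unit ball. For $R\ge1$, let $f_n$ be the convolution of $h$ with $(Rn)^d\Psi(Rn\,\cdot)$. The Lipschitz bound near $x_n$ and the decay of $\Psi$ elsewhere give
\[
|f_n(x)-h(x)|\le\frac CR\,(1+n|x-x_n|)^{-d-1}.
\]
On compact subsets of $Y$ we have $|g_n(y)-g_n(y')|\ge c|y-y'|$. Summing over $j$ and $s$ gives $|L(f_n-h)|\le C/R$. We fix $R$ so that $|L(f_n)|\ge c_0/2$. Since $L(I_nf_n)=L(f_n)$, estimate~\eqref{eq:small} yields $\|I_nf_n\|_K\ge ce^{c_1n}$.

The function $f_n$ is entire, with $|f_n(z)|\le Ce^{Rn|\im z|}$. Consider the Banach space of bounded holomorphic functions on the tube $|\im z|<c_1/(2R)$. As an operator from this space to $C(K)$, the map $I_n$ has norm at least $ce^{c_1n/2}$. The uniform boundedness principle gives a function $f$ in this space for which $e^{-c_1n/4}\|I_nf\|_K$ is unbounded.
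\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Write $K=\{x:|\eta_i\cdot x|\le r_i\}$ with one, two or three irredundant slabs. In the last case assume $\eta_1+\eta_2+\eta_3=0$. The angles $\vartheta_i=\arccos(\eta_i\cdot x/r_i)$ have gradients $-\xi_i$, and $\Omega_x=\conv\{\pm\xi_i\}$ by Remark~\ref{rem:examples}. We construct $\psi=g^{-1}$ so that $\Omega_x$ tiles with the lattice generated by the rows of $2\pi\psi'(x)$.

For the interval, take $\psi=\vartheta_1/\pi$. For the parallelogram, take $\psi=(\vartheta_1+\vartheta_2,\vartheta_1-\vartheta_2)/(2\pi)$, as for the Padua points. For the hexagon (compare~\cite{Huang} for the regular one), the set $T$ of Section~\ref{sec:zero} and the three open sets $\{\rho_k>\rho_i+\rho_j\}$ cover $K$ up to a null set. On the latter sets $\Omega_x=\conv\{\pm\xi_i,\pm\xi_j\}$, and we use the parallelogram map built from $\vartheta_i,\vartheta_j$. On $T$ we take
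\[
\psi=(\vartheta_1-\vartheta_3,\ \vartheta_2-\vartheta_3)/(2\pi).
\]
There $\xi_1,-\xi_3,\xi_2$ are consecutive vertices of $\Omega_x$, so $\Omega_x$ tiles with the lattice having basis $\xi_1-\xi_3$, $\xi_2-\xi_3$. This map is injective. Indeed, $\psi(x)=\psi(x')$ forces the three numbers $\eta_i\cdot(x-x')$ to have the same sign, and their sum is zero.

Translate the images of the pieces so that they are disjoint, and let $Y$ be their union. With $g_n=g=\psi^{-1}$, $a_n=1$ and one point mass at the origin, we obtain an analytic mesh with $\#S=1$ almost everywhere. Thus $\mu_0=0$, and $|Y|=1/d!$ by~\eqref{eq:volume}. Exhausting $Y$ slowly, we find sets $X_n$ of $M_n+o(n^d)$ mesh nodes which follow the mesh. Let $\widetilde H_n$ be their matrix.

It remains to obtain unisolvence. Let $\tau=1$ on $X_n$ and $\tau=n^{-A}$ elsewhere. Choose $z_1,\dots,z_{M_n}\in K$ maximizing the upper semicontinuous function $|\det[p_i(z_j)]|\prod_j\tau(z_j)$. These nodes are unisolvent, and their Lagrange polynomials satisfy $|l_j(x)|\le\tau(z_j)/\tau(x)$. Hence $\Lambda_n\le M_nn^A$.

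Suppose that $k$ of the $z_j$ lie outside $X_n$. On the span of their Lagrange polynomials we have $\max_{X_n}|p|\le M_nn^{-A}\|p\|_K$. For a large fixed $A$, estimate~\eqref{eq:nik} gives $\|\widetilde H_np\|\le\|p\|_w/n$ on this space. So at most $M_n-k$ singular values of $\widetilde H_n$ exceed $1/n$. Since $\mu_0=0$, Theorem~\ref{thm:symbol} shows that $M_n-o(n^d)$ of them do. Therefore $k=o(n^d)$, and the nodes $z_j$ follow the mesh.
\end{proof}

\section{Further results and interpretation of the theory}\label{sec:further}

We first apply the theorems to warped equispaced nodes. Let $\Delta=\{y\in\RR^d:y_i\ge0,\ \sum y_i\le1\}$.

\begin{corollary}\label{cor:warp}
Let $d\ge3$, or let $K$ be a triangle or a strictly convex planar body. Let $g:\Delta\to K$ be injective, and suppose that the nodes $g(\Delta\cap n^{-1}\ZZ^d)$ are unisolvent. If $g$ is analytic on some nonempty open set, then $\Lambda_n\ge e^{cn}$. If it is analytic on an open set of full measure in $\Delta$, the interpolants of some function holomorphic near $K$ are unbounded.
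\end{corollary}

\begin{proof}
By the rank theorem, the Jacobian of an injective analytic map does not vanish identically on any open set. So it vanishes only on a null set. Remove this set to obtain $Y$, and apply Theorems~\ref{thm:local} and~\ref{thm:main}(i).
\end{proof}

With one node or cell per period, the proportion of small singular values has an explicit lower bound.

\begin{corollary}\label{cor:constant}
Let $K$ be a triangle or a disc. For every mesh with $r=1$ and $|Y|=1/2$,
\[
\mu_0\ge\frac6\pi(\alpha-\sin\alpha\cos\alpha)\simeq0.0372,\qquad\alpha=\arccos\sqrt{\pi/\sqrt{12}} .
\]
\end{corollary}

\begin{proof}
Let $s(y)=|\Omega(y)|/(2\pi)^2$. Its mean over $Y$ is at most $1$, by~\eqref{eq:volume}. By Remark~\ref{rem:examples}, a linear map turns $\Omega(y)$ into a disc of area $s(y)$ and $2\pi\ZZ^2$ into a lattice of covolume $1$. The proportion of $\theta$ with $S(y,\theta)\ne\emptyset$ is the area of the intersection of the disc with the Voronoi cell, which has at most six sides.

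Among convex polygons of given area with at most six sides, the concentric regular hexagon maximizes this intersection, by the moment lemma of Fejes T\'oth~\cite{FT}. Call the maximum $\Theta(s)$. Its derivative is the fraction of the circle inside the hexagon, so $\Theta$ is nondecreasing and concave. Jensen's inequality gives $1-\mu_0\le\Theta(1)$. Finally, $1-\Theta(1)$ is the area of six circular segments of half-angle $\alpha$ in a disc of area $1$.
\end{proof}

\begin{remark}
Fekete points satisfy $\Lambda_n\le M_n$. By Theorem~\ref{thm:local}, on the bodies of Corollary~\ref{cor:warp} they cannot coincide with a smooth mesh in any fixed open set, along any sequence of degrees.
\end{remark}

\begin{remark}\label{rem:scaling}
In~\cite{GNS}, each weighted integral is divided by the size of its cell. This multiplies the rows~\eqref{eq:L} by factors $1/J(j/n)+o(1)$, locally uniformly. If $Z_n$ is the corresponding diagonal matrix, the proof of Theorem~\ref{thm:symbol} applies to $Z_nG_nZ_n$ after each test vector $v$ is replaced by $J(y_0)^{-1}Z_n^{-1}v=v+o(1)$. The symbol becomes $\kappa/J^2$, and $\mu_0$ and the lower bounds are unchanged. Replacing orthonormal Jacobi polynomials by the standard ones changes singular values by at most a power of $n$. Hence, for $d=1$, Theorem~\ref{thm:symbol} gives an exponential lower bound for the condition numbers on the exponential and quadratic meshes tested in~\cite{GNS}.
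\end{remark}

\section{Conclusions}\label{sec:conclusions}

For polynomials of total degree on a convex body, the singular values on a smooth mesh are distributed according to the periodization of the frequency body. A square system can avoid a zero set only if this body multi-tiles almost everywhere, and this happens only on intervals, parallelograms and centrally symmetric hexagons. On all other convex bodies, unisolvent systems on analytic meshes are exponentially ill-conditioned and show the Runge phenomenon.

Three questions remain open. We have not determined the exact exponential rate for $d\ge2$, nor the map that minimizes it. For meshes which are smooth but not analytic, we have proved only superalgebraic growth, and we do not know whether the growth must be exponential. Finally, the correction of $o(n^2)$ nodes on the hexagon is not explicit, and it would be useful to have fully explicit nodes comparable to the Padua points.

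\end{document}
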